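\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\capp}{c_{\mathrm{app}}}
\newcommand{\ccall}{c_{\mathrm{call}}}
\newcommand{\csec}{c_{\mathrm{sec}}}

\begin{document}

\title{Calling Customers to a Queue with Order Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical customers choose when to join a first come first served queue with one exponential server. They pay for waiting, for tardiness and for their place in the order of arrival. With linear costs, their equilibrium is known to cost at least twice the social optimum. We ask how much of this loss can be recovered by a planner who observes the system and commits to a rule for sending private messages, but cannot charge, reorder or reject anyone. Customers see only their own messages, can respond at once, and cannot leave the queue. For linear costs and a large population, messages sent in advance do not reduce the factor $2$, whereas real-time calls always do. The infimum of the achievable factor over the cost parameters is exactly $2e-4\approx1.437$. For an arbitrary nondecreasing order penalty we find the asymptotically best equilibrium cost, provided that the gap between the last and first places is worth many service times of waiting but a small fraction of the whole session. It equals $\int_0^1ue^uH(u)\,du$, where $H(u)$ is the socially optimal cost of the place at quantile $u$. If the planner may also draw the server's timetable in secret, the best limiting factor for linear costs is $1+\beta/(\alpha+\beta)$, where $\alpha$ and $\beta$ are the waiting and tardiness cost rates.
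\end{abstract}

\section{Introduction}\label{sec_intro}
People who compete for unmarked seats stand in line much longer than the speed of service requires. Ravner \cite{R2014} modelled this by charging each customer for the number of customers who precede her. He found that the equilibrium costs at least twice as much as a central planner achieves by sending in one customer at each service completion. The same factor appears when customers care about tardiness rather than order \cite{JJS2011,JS2013}.

That planner is assumed to be obeyed. A real operator can easily send a customer the message ``come now'', but often cannot keep an uncalled customer out of the line. Under the optimal schedule walking in is attractive, because the line is empty and the next place is the best one left. We study what the planner can achieve when obedience has to be an equilibrium. The population size, the service rate and the opening time are all common knowledge, so he appears to have almost nothing to tell the customers. Nevertheless he can remove a fixed share of the loss, and for some parameters more than half of it.

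The reason is as follows. A queue deters walking in, and it does so for every customer who is still outside. Its cost does not depend on how many they are. It is therefore cheapest to hold the queue on days when almost nobody has been called. On most days our planner calls nearly all customers just in time. On rare days he calls nobody until a random moment, and then calls a crowd. A customer who is still uncalled late in the session gives those rare days a large weight, and stays away. A customer who ignores her call loses her place, because the planner then calls everybody else.

Section \ref{sec_app} treats messages sent in advance, and shows that for linear costs they cannot beat the factor $2$ in a large population. Section \ref{sec_calls} treats real-time calls. For every nondecreasing order penalty we determine the best equilibrium cost asymptotically, when the value of being first rather than last is large compared with one service time and small compared with the session. For linear costs, with any fixed parameters, we show that the large-population factor is below $2$ and at least $2e-4$. Neither constant can be improved. In Section \ref{sec_secret} the planner may also keep the opening time and the server's breaks secret. For linear costs the best limiting factor is then $1+\beta/(\alpha+\beta)$, and without tardiness costs the social optimum is attained exactly. Section \ref{sec_social} compares the results with the price of anarchy, and Section \ref{sec_conclusion} lists what remains open.

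\begin{remark}
The main results are Theorems \ref{thm_main} and \ref{thm_linear}. All equilibria constructed below are exact equilibria of the finite stochastic game. Only the evaluation of their cost is asymptotic.
\end{remark}

\subsection{Model}\label{sec_model}
There are $n=N+1\geq2$ customers and one first come first served server, with no closing time. Ties are broken uniformly at random. A customer may arrive at any real time, and cannot leave before she is served. Places are numbered $k=0,\dots,N$ in order of arrival. The customer in place $k$ arrives at $t_k$, starts service at $B_k\geq0$, and waits $W_k=B_k-t_k$. The service times $X_0,X_1,\dots$ are independent and exponential with rate $\mu$, and nobody foresees them. The cost of place $k$ is
\begin{equation}\label{eq_cost}
C_k=\alpha W_k+\beta B_k+g_k,
\end{equation}
where $\alpha>0$, $\beta\geq0$ and $0=g_0\leq g_1\leq\dots\leq g_N$. The \emph{linear} case $g_k=\gamma k$ is the model of \cite{R2014}.

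In the social optimum nobody waits and the server works without interruption from time zero. The expected cost of place $k$, and the cost per customer, are then
\[
h_k=g_k+\frac{\beta k}{\mu},\qquad \bar h=\frac1n\sum_{k=0}^Nh_k .
\]
We assume $h_N>0$, and write $H(u)=h_{\lfloor nu\rfloor}$ for $0\leq u<1$.

A planner observes arrivals and departures, can hold private lotteries, and commits to a rule for sending messages. A customer observes only the time and her own messages. An observable queue is the special case in which the planner tells everybody what he sees. Messages can be acted on at once. As in \cite{HT2025}, one instant may contain several rounds of messages and responses, and whoever arrives in an earlier round is ahead in the queue. The server is \emph{punctual} if it opens at time zero and from then on works whenever a customer is present. We compare three classes of rules.
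\begin{itemize}
\item[(1)] \emph{Appointments.} The server is punctual and all messages are sent before play begins. This gives the correlated equilibria of the arrival game, which include its Nash equilibria.
\item[(2)] \emph{Calls.} The server is punctual and messages may be sent at any time.
\item[(3)] \emph{Secret timetable.} Messages may be sent at any time. In addition, the planner privately draws in advance a nonnegative opening time and any breaks. The server works whenever this timetable allows and a customer is present.
\end{itemize}
Let $\capp$, $\ccall$ and $\csec$ be the infimum of the expected cost per customer, over all rules in the respective class and all Nash equilibria of the resulting game. Thus $\capp\geq\ccall\geq\csec\geq\bar h$. Only equilibria with finite expected cost need be considered.

From now on we choose units so that $\alpha=\mu=1$. We write $\Lambda=h_N$, and $h_k=\theta k$ in the linear case. In the original units,
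\[
\Lambda=\frac{\mu h_N}{\alpha},\qquad \theta=\frac{\beta+\gamma\mu}{\alpha}.
\]
So $\Lambda$ is the number of service times that a customer would wait in order to be first rather than last.

\subsection{Preliminary analysis}\label{sec_prelim}
Let $A(x)$ be the number of arrivals up to time $x$, let $S(x)=n-A(x)$, and let $Q(x)$ be the number of customers in the system. Denote by $W=\sum_k\E W_k$ the total expected wait. Let $b(x)$ be the time at which service would start for a customer who arrived at $x$, behind the first $A(x)$ customers. Her cost would be
\[
c(x)=b(x)-x+\beta b(x)+g_{A(x)},
\]
where $g_n:=g_N$. In all three classes $B_{k+1}\geq B_k+X_k$, and $b(x)\leq B_{A(x)}$ when $A(x)\leq N$.

\begin{lemma}\label{lem_jump}
In any equilibrium, for all but countably many $x$,
\begin{equation}\label{eq_jump}
\E\sum_{k=A(x)}^N\bigl(C_k-c(x)\bigr)\leq0 .
\end{equation}
\end{lemma}
\begin{proof}
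Take $x$ such that an arrival at exactly $x$ has probability zero. A customer can follow her strategy before $x$, and \emph{jump}, that is, arrive at $x$, if she has not yet arrived. This does not change play before $x$, and whoever reacts to the jump is behind her. On the event that she jumps she therefore pays $c(x)$. The deviation is not profitable, and summing over the customers gives \eqref{eq_jump}.
\end{proof}

Set $d_l=(N-l)(h_{l+1}-h_l)$ for $l<N$ and $d_l=0$ for $l\geq N$, and let
\[
\Gamma(j)=\sum_{l\geq j}d_l,\qquad\text{so that}\qquad \Gamma(j)=\sum_{k=j}^N(h_k-h_j)\quad\text{for } j\leq N .
\]
Extend $\Gamma$ to $[0,\infty)$ by linear interpolation. It is nonincreasing, and $\Gamma(0)=n\bar h$. We call the costs \emph{regular} if $d_l$ is nonincreasing, that is, if $\Gamma$ is convex. This holds whenever $g$ is concave, and in particular in the linear case. Finally, with $x^\pm=\max\{\pm x,0\}$, let
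\[
a(x)=\E Q(x)+x^+,\qquad v(x)=\E Q(x)+x^-,\qquad U(x)=\int_x^\infty\E Q(t)\,dt .
\]
For a punctual server $a(x)=\E b(x)$, $v(x)=a(x)-x$ and $U(-\infty)=W+n$.

\begin{lemma}\label{lem_queue}
Let the server be punctual and let $x$ satisfy \eqref{eq_jump}. With $A$, $S$ and $Q$ evaluated at $x$,
\begin{align}
\E\,\Gamma(A)+\E\sum_{k\geq A}W_k&\leq\E\bigl[S(Q+x^-)\bigr],\label{eq_deter}\\
\E\bigl[\Gamma(A)+Q^2/2\bigr]+U(x)&\leq n\bigl(v(x)+1\bigr).\label{eq_queue}
\end{align}
\end{lemma}
\begin{proof}
For $k\geq A$ we have $C_k-c(x)=W_k-(b(x)-x)+\beta(B_k-b(x))+g_k-g_A$. Given the history up to $x$, the mean of $b(x)-x$ is $Q+x^-$, and the mean of $B_k-b(x)$ is at least $k-A$. Hence \eqref{eq_jump} gives \eqref{eq_deter}. Adding up the time that the customers spend in the system after $x$,
\[
U(x)=\E\Bigl[Qx^-+\tfrac12Q(Q+1)+S+\sum_{k\geq A}W_k\Bigr].
\]
Therefore $\E\,\Gamma(A)+U(x)\leq\E[(S+Q)x^-+S(Q+1)+\frac12Q(Q+1)]$. Substituting $S\leq n-Q$ gives \eqref{eq_queue}.
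\end{proof}

\begin{lemma}\label{lem_price}
Let the server be punctual. For $z>0$ put $x_z=\inf\{x:a(x)\geq z\}$ and $p(z)=z-x_z$. Then $p\geq0$,
\[
\int_0^\infty p=W+n\qquad\text{and}\qquad\int_z^\infty p\leq U(x_z).
\]
Moreover, $\E A(x)\leq a(x)<z$ and $v(x)<z-x$ for all $x<x_z$.
\end{lemma}
\begin{proof}
The expected number of departures in $(x,y]$ is at most $y^+-x^+$. So $a$ is nondecreasing and $\E A\leq a$, which gives the last statement. Since $a(-\infty)=0$ and $a(x)\geq x$, we have $-\infty<x_z\leq z$. The region $\{(x,z):x^+<z\leq a(x)\}$ has vertical sections of length $\E Q(x)$ and horizontal sections of length $p(z)$. Its part above height $z$ lies to the right of $x_z$. Computing areas in both ways completes the proof.
\end{proof}

\subsection{Related literature}\label{sec_literature}
The strategic choice of arrival times goes back to Vickrey \cite{V1969} for a fluid bottleneck and to Glazer and Hassin \cite{GH1983} for a stochastic queue. Haviv and Ravner \cite{HR2021} survey the field. The price of anarchy of the tardiness model is $2$ in the fluid setting \cite{JJS2011} and tends to $2$ in the stochastic one \cite{JS2013}. Ravner \cite{R2014} extended the lower bound to order penalties. The usual remedies change the rules of the queue, through tolls \cite{V1969}, priorities \cite{JJS2011}, admission hours \cite{HK2011} or the service discipline \cite{PO2017}.

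Several papers use information instead. Rivera, Scarsini and Tomala \cite{RST2018} show that correlated equilibria \cite{A1974} improve efficiency in a discrete-time bottleneck with a deadline, and Matsukawa, Fukuda and Sakuma \cite{MFS2025} study them in a discrete-time queue. Heydaribeni and Savla \cite{HS2021} consider a fluid queue with an exogenous random opening time, in which an informed planner recommends arrival times. In these works the advice is given in advance. Hirsch and Tang \cite{HT2025} allow real-time announcements, which are public, in a line for goods that are all handed out at one moment. Che and Tercieux \cite{CT2023} design information for customers whose arrival times are exogenous. We know of no earlier result on the best outcome of private real-time messages in the games of \cite{JS2013,R2014}.

Our solution concept is a continuous-time form of the communication equilibrium of Forges \cite{F1986} and Myerson \cite{M1986}. The deviations in Lemma \ref{lem_jump} are the analogue of the uniform upward deviations with which Bergemann, Brooks and Morris \cite{BBM2017} bound the revenue of a first-price auction. The idea that a race can be slowed by informing players privately, in an order unknown to them, appears in Abreu and Brunnermeier \cite{AB2003} and in Ely \cite{E2017}.

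\section{Appointments}\label{sec_app}
We begin with the simplest instrument. A customer who ignores an appointment does not affect when the others come, and this leaves the planner very little room.

\begin{theorem}\label{thm_app}
If $g$ is concave, then $\sum_k(h_k-\capp)^+\leq\Lambda+n$. In the linear case,
\[
\capp\geq\theta N-\sqrt{2\theta(1+\theta)n}.
\]
\end{theorem}
\begin{proof}
Consider an equilibrium with cost $c$ per customer. We may assume $c\leq\Lambda$. Extend $g$ by linear interpolation, and as a constant beyond $N$, and put $h(z)=g(z)+\beta z$. A customer can arrive at a fixed time $x$ whatever her message. The other arrival times do not change, and her absence before $x$ can only shorten the queue. By Jensen's inequality,
\[
c\leq\E c(x)=v(x)+\beta a(x)+\E g(A(x))\leq v(x)+h(a(x)).
\]
Letting $x\uparrow x_z$ gives $c\leq p(z)+h(z)$. By Lemma \ref{lem_price},
\[
W+n\geq\int_0^N(c-h(z))^+dz\geq\sum_{k=0}^N(c-h_k)^+-c .
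\]
On the other hand $W\leq\sum_k(c-h_k)$, because $\E B_k\geq k$. Subtracting yields $\sum_k(h_k-c)^+\leq c+n\leq\Lambda+n$. In the linear case the left side is at least $(\theta N-c)^2/(2\theta)$.
\end{proof}

In the linear case $\bar h=\theta N/2$, so appointments cannot beat the factor $2$ as $N\to\infty$.

\section{Real-time calls}\label{sec_calls}
Let $\psi(y)=(1-y)e^y=\int_y^1ue^u\,du$, which decreases from $1$ to $0$ on $[0,1]$. Define
\begin{equation}\label{eq_Psi}
\Psi=\int_0^1ue^uH(u)\,du=\sum_{l=1}^N\psi(l/n)\,(h_l-h_{l-1}).
\end{equation}

\begin{theorem}\label{thm_main}
\begin{itemize}
\item[(1)] For every $\varepsilon>0$ there is $\eta>0$ such that, for all $n$, $\beta$ and nondecreasing $g$ with $1/\eta\leq\Lambda\leq\eta n$,
\[
|\ccall-\Psi|\leq\varepsilon\Lambda .
\]
\item[(2)] If the costs are regular, then $\ccall\geq e^{-1/n}\Psi-e$ for all $n$ and $\Lambda$.
\end{itemize}
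\end{theorem}

Here is an informal explanation of the formula. Scale the population and the session to length one, and let $R(u)$ be the expected wait attached to the calls made at time $u$. The customers who are still outside would together gain $\int_u^1(H(y)+R(y)-H(u))\,dy$ by jumping into an empty line. An ordinary queue offsets this by $(1-u)R(u)$. Equating the two gives $R=\Lambda-H$, so everybody pays $\Lambda$. A queue held on a day when almost everybody is outside offsets it by $R(u)$. Equating now gives $R(u)=\int_u^1e^{y-u}(1-y)\,dH(y)$, and the cost per customer is $R(0)=\Psi$. The proof occupies the next three subsections.

\subsection{The lower bound}
Suppose that $p\geq0$ is integrable and that $f(z)+\int_z^\infty p\leq n(p(z)+1)$ for almost all $z\in(0,n)$. Then the derivative of $-e^{z/n}\int_z^\infty p$ is at least $e^{z/n}(f(z)/n-1)$ almost everywhere on $(0,n)$. Integrating gives
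\begin{equation}\label{eq_gronwall}
\int_0^\infty p\geq\int_0^1e^uf(nu)\,du-(e-1)n .
\end{equation}
Also, integration by parts shows that
\begin{equation}\label{eq_parts}
\Gamma(0)+\int_0^1e^u\,\Gamma(nu)\,du=-\int_0^ne^{z/n}\,\Gamma'(z)\,dz\geq\sum_le^{l/n}d_l=ne^{-1/n}\Psi .
\end{equation}
Consider an equilibrium with a punctual server and cost $c$ per customer, so that $nc\geq\Gamma(0)+W$.

Suppose first that the costs are regular. For $x<x_z$, Jensen's inequality and Lemma \ref{lem_price} give $\E\,\Gamma(A(x))\geq\Gamma(z)$. Letting $x\uparrow x_z$ in \eqref{eq_queue}, we obtain $\Gamma(z)+\int_z^\infty p\leq n(p(z)+1)$. Since $\int_0^\infty p=W+n$, \eqref{eq_gronwall} and \eqref{eq_parts} give $c\geq e^{-1/n}\Psi-e$. This is part (2).

For general costs, let $\Pi$ be the Poisson process with points $\Sigma_k=X_0+\dots+X_{k-1}$, $k\geq1$. The $k$-th departure occurs no earlier than $\Sigma_k$, so $A(x)\leq\Pi(x)+Q(x)$. Put $r=\sqrt{2n\Lambda}$ and $\Delta=\sup_{0\leq x\leq n}(\Pi(x)-x)$. Doob's inequality gives $\E\Delta\leq2\sqrt n$. For $0\leq x\leq n$,
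\[
\Gamma(A(x))+Q(x)^2/2\geq\Gamma(x+\Delta+r).
\]
Indeed, the first term suffices if $Q(x)\leq r$, and otherwise the second exceeds $n\Lambda\geq\Gamma(0)$. By \eqref{eq_queue} we may apply \eqref{eq_gronwall} with $\E Q$ in the role of $p$ and with $f(x)=\E\,\Gamma(x+\Delta+r)$. For $s\geq0$ we have $\int_0^\infty(\Gamma(x)-\Gamma(x+s))\,dx\leq sn\Lambda$. Together with \eqref{eq_parts}, this yields
\[
c\geq e^{-1/n}\Psi-e-e\Lambda\Bigl(\sqrt{2\Lambda/n}+2/\sqrt n\Bigr).
\]
Since $\Psi\leq\Lambda$, the lower bound in part (1) follows.

\subsection{Calling plans}\label{sec_plans}
We now reduce the construction of equilibria to deterministic inequalities. Service is memoryless, so we may assume that a service in progress ends at the next \emph{tick} of a unit-rate Poisson process $T_1<T_2<\cdots$. The planner observes the ticks, and simulates them while the server is not working. A \emph{date} is a nonpositive real number or a positive integer. Date $s\leq0$ occurs at time $s$, and date $s\geq1$ at time $T_s$. The current date at a time $y>0$ is the number of ticks up to $y$.

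A \emph{schedule} consists of an integer $J\geq0$ and dates $s_0\leq\dots\leq s_N$ with $s_k\leq J+k$. Place $k$ is called at date $s_k$. In a \emph{punctual} schedule the server is punctual and $J=s_0^+$. In a \emph{delayed} schedule, used only in Section \ref{sec_secret}, the server opens at date $J$. In both cases place $k$ starts service at date $J+k$. Its expected cost is $\ell_k+\beta J$, where
\[
\ell_k=J+k-s_k+h_k .
\]
For a date $x<s_N$ let $j$ be the first uncalled place, that is, the least $j$ with $s_j>x$. Put
\[
\ell(x)=J+j-x+h_j,\qquad G(x)=\sum_{k\geq j}\bigl(\ell_k-\ell(x)\bigr).
\]
There is one exception: in a punctual schedule with $J>0$ we put $\ell(x)=-\beta J$ for $x<J$, since a jumper would find the system empty. For $x\geq s_N$ put $G(x)=0$. We call $G(x)$ the \emph{gain} at date $x$.

A \emph{plan} is a countable family of schedules $\sigma$ with summable weights $\pi_\sigma>0$. The planner secretly draws a schedule with probability proportional to its weight, and assigns the customers to places uniformly at random. Each customer receives one message, ``come now''. After any deviation the planner immediately calls all remaining customers.

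\begin{lemma}\label{lem_plan}
Coming exactly when called is a Nash equilibrium if, for every date $x$,
\[
\text{\rm(J)}\quad\sum_\sigma\pi_\sigma G^\sigma(x)\leq0,
\qquad\qquad
\text{\rm(R)}\quad\sum_\sigma\pi_\sigma\sum_{k:\,s_k^\sigma=x}(\ell_k^\sigma-\Lambda)\leq0 .
\]
\end{lemma}
\begin{proof}
A pure strategy specifies a deadline, possibly infinite, at which the customer jumps if she is still uncalled. It also specifies the call times that she refuses, and when she then arrives. Coming in a later round of the same instant only worsens her place, so we may assume that after a refusal she comes strictly later.

Suppose that she deviates at time $y$, when the date is $x$. Condition on the schedule, the assignment and the ticks so far. A later date $s$ has expected time $y+s-x$. Up to the common term $\beta(J+y-x)$, obeying in place $k$ therefore costs $\ell_k$, and jumping costs at least $\ell(x)$. After a refusal all $N$ others are ahead of her, so she starts no earlier than date $J+N$. Up to the same term this costs at least $\Lambda$.

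The schedule, the assignment and the ticks are independent, and her place is uniform. Her expected saving is therefore at most a nonnegative combination of the left sides of (J) and (R).

It remains to consider a deadline that coincides with a call with positive probability, which requires $y\leq0$. She then pays at least $\ell(y-)$, and the places called at $y$ have $\ell_k\geq\ell(y-)$. So the bound holds with $G(y-)$ in place of $G(y)$, and (J) applies in the limit.
\end{proof}

We use two building blocks. Let $\langle y\rangle$ be the least date that is at least $y$. Place $k$ is called \emph{at target} $\kappa\geq h_k$ if $s_k=\langle J+k+h_k-\kappa\rangle$. Then $s_k\leq J+k$ and, outside the exceptional case above,
\begin{equation}\label{eq_target}
\ell_k\leq\kappa,\qquad\text{and}\qquad\ell(x)\geq\kappa\ \text{ whenever $k$ is the first uncalled place.}
\end{equation}
For example, the single schedule with $J=0$ and all targets equal to $\Lambda$ satisfies (J) and (R). Hence $\ccall\leq\Lambda$.

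The second block is the \emph{decoy} $\mathcal D(J,m)$, for integers $0\leq J\leq N$ and $1\leq m\leq N$ with $m+h_m>\Lambda$. This is the punctual schedule that calls the first $m$ places together at date $J$, and every other place at target $\Lambda$. We say that it \emph{fires} at date $J$.

\begin{lemma}\label{lem_decoy}
The decoy $\mathcal D(J,m)$ has the following properties.
\begin{itemize}
\item[(1)] Its inner sum in {\rm(R)} is at most $\binom m2$ at date $J$, and at most $0$ at other dates.
\item[(2)] Its total cost, and its gain at any date $x<J$, are at most $\binom m2+2n\Lambda$.
\item[(3)] For $x\geq J$, $\ G(x)\leq-(n-m)\bigl(m+h_m-\Lambda-(x-J)\bigr)^+$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\ell_k=k+h_k\leq k+\Lambda$ for $k<m$, and $\ell_k\leq\Lambda$ for $k\geq m$. Also $\beta J\leq\beta N\leq\Lambda$, and $\ell(x)\geq-\beta J$. This gives (1) and (2). For $x\geq J$ the gain is nonpositive by \eqref{eq_target}. If moreover $x-J<m+h_m-\Lambda$, then $m$ is the first uncalled place and $\ell(x)=m+h_m-(x-J)$. This gives (3).
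\end{proof}

\subsection{An asymptotically optimal plan}
We prove the upper bound in Theorem \ref{thm_main}(1). Fix $\varepsilon\in(0,1/4)$ and a sequence of games with $\Lambda\geq1$ and $\Lambda/n\to0$. It suffices to show that $\ccall\leq\Psi+5\varepsilon\Lambda+o(\Lambda)$. All error terms below are uniform in places and dates.

\medskip\noindent\textbf{Step 1: the last places.}
Let $K$ be the least $k$ such that $h_k>(1-\varepsilon)\Lambda$ or $k\geq(1-\varepsilon)n$. Put $\tilde h_k=h_k$ for $k<K$ and $\tilde h_k=\Lambda$ for $k\geq K$, and define $\tilde\Psi$ from $\tilde h$ by \eqref{eq_Psi}. Either $\tilde h-h\leq\varepsilon\Lambda$, or the two differ only at quantiles above $1-\varepsilon$. Hence $\tilde\Psi\leq\Psi+3\varepsilon\Lambda$. If $K\leq\varepsilon n$, then $\tilde\Psi\geq\psi(\varepsilon)\Lambda\geq(1-\varepsilon)\Lambda$, and the bound $\ccall\leq\Lambda$ is enough. So assume $K>\varepsilon n$. Note that $\tilde h_K-\tilde h_{K-1}\geq\varepsilon\Lambda$.

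\medskip\noindent\textbf{Step 2: the waits.}
Choose $\delta\in(0,\varepsilon/3)$, depending only on $\varepsilon$, so small that $\lambda=1/(1-3\delta)$ satisfies
\begin{equation}\label{eq_lambda}
\lambda e^{\lambda-1}\bigl(1-\varepsilon(1-\psi(\varepsilon))\bigr)\leq1 .
\end{equation}
In particular $e^{\lambda-1}\leq1+2\varepsilon$. Let $R_k=0$ for $k\geq K$, and for $k<K$ let
\[
R_k=\lambda\sum_{l=k+1}^K\Bigl(1+\frac\lambda n\Bigr)^{l-k-1}\Bigl(1-\frac ln\Bigr)(\tilde h_l-\tilde h_{l-1}).
\]
Then $R_k-R_{k+1}=\frac\lambda n\bigl[R_{k+1}+(N-k)(\tilde h_{k+1}-\tilde h_k)\bigr]$. So $R_k$ is nonincreasing, and backward induction gives
\begin{equation}\label{eq_R}
\sum_{k>j}(\tilde h_k+R_k-\tilde h_j)=(1-3\delta)\,nR_j .
\end{equation}
The coefficient of $\tilde h_l-\tilde h_{l-1}$ in $R_k$ is at most $\lambda e^{\lambda-1}\psi(l/n)$. These increments sum to $\Lambda-h_k$. The last of them is at least $\varepsilon\Lambda$, and $\psi(K/n)\leq\psi(\varepsilon)$. Using \eqref{eq_lambda}, and $R_k\geq R_{K-1}\geq(1-K/n)\varepsilon\Lambda$, we get for large $n$
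\begin{equation}\label{eq_Rbounds}
\tfrac12\varepsilon^2\Lambda\leq R_k\leq\Lambda-h_k\quad(k<K),\qquad R_0/\lambda\leq e^{\lambda-1}\tilde\Psi\leq\Psi+5\varepsilon\Lambda .
\end{equation}

\medskip\noindent\textbf{Step 3: the plan.}
Let $\phi_k=\min\{1,(k/(\delta n)-1)^+\}$. This is the share of the wait $R_k$ that we move to a decoy. The \emph{main} schedule has weight $1$ and $J=0$. It calls place $k<K$ at target
\[
\kappa_k=h_k+(1-\phi_k)R_k .
\]
These dates are nondecreasing, they satisfy $k-\Lambda\leq s_k\leq k$, and $s_{K-1}=K-1$ for large $n$. It calls place $k\geq K$ at date $\max\{K-1,\langle k+h_k-\Lambda\rangle\}$, and for these places we put $\kappa_k=\Lambda$. For every $k$ we then have
\begin{equation}\label{eq_split}
\ell_k\leq\kappa_k,\qquad\kappa_k+\phi_kR_k=\tilde h_k+R_k\leq\Lambda .
\end{equation}
Let $m=\lceil(n^2\Lambda)^{1/3}\rceil$, so that $m/n$, $\Lambda/m$ and $n\Lambda/m^2$ all tend to zero. For each $k<K$ with $\phi_k>0$, add the decoy $\mathcal D(s_k,m)$ with weight
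\[
\pi_k=\phi_kR_k\Big/\binom m2 .
\]
Here $s_k\geq\delta n-\Lambda>0$, so the decoy is well defined. The decoys have total weight at most $n\Lambda/\binom m2=o(1)$.

\medskip\noindent\textbf{Step 4: condition (R).}
Decoy $k$ contributes at most $\phi_kR_k$, at date $s_k$. By \eqref{eq_split}, place $k$ of the main schedule contributes at most $-\phi_kR_k$ at the same date. All other contributions are nonpositive.

\medskip\noindent\textbf{Step 5: condition (J).}
If $x\geq K-1$, all decoys have fired, and every place still uncalled in the main schedule has target $\Lambda$. All gains are then nonpositive.

Let $x<K-1$, and let $j<K$ be the first uncalled place of the main schedule. By \eqref{eq_target}, the gain of that schedule is at most
\[
\sum_{k>j}(\kappa_k-\kappa_j)=\sum_{k>j}(\kappa_k-h_j)-(N-j)(1-\phi_j)R_j .
\]
The decoys that have not fired are those with $k\geq j$. By Lemma \ref{lem_decoy}(2) they contribute at most $\sum_{k>j}\phi_kR_k+o(n\Lambda)$. We add the two bounds, and use \eqref{eq_R}, \eqref{eq_split} and the fact that $\phi_j<1$ implies $j<2\delta n$. The result is at most
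\begin{equation}\label{eq_tempt}
(1-3\delta)\,nR_j-(1-2\delta)(1-\phi_j)\,nR_j+o(n\Lambda).
\end{equation}

The decoys that have fired have nonpositive gains. We claim that they contribute at most $-\phi_jnR_j+o(n\Lambda)$. This is clear if $\phi_j\leq m/(\delta n)$. Otherwise, for $1\leq i\leq m$, decoy $j-i$ exists and has weight at least $(\phi_j-m/(\delta n))R_j/\binom m2$. It satisfies $0\leq x-s_{j-i}\leq i+\Lambda$. By Lemma \ref{lem_decoy}(3), these decoys contribute at most
\[
-(n-m)\Bigl(\phi_j-\frac m{\delta n}\Bigr)R_j\,\frac{\sum_{i=1}^m(m-2\Lambda-i)^+}{\binom m2}=-\phi_jnR_j+o(n\Lambda),
\]
as claimed. Adding this to \eqref{eq_tempt}, the left side of (J) is at most $-\delta nR_j+o(n\Lambda)$. By \eqref{eq_Rbounds} this is eventually negative.

\medskip\noindent\textbf{Step 6: the cost.}
The total weight is at least $1$. By Lemma \ref{lem_decoy}(2), \eqref{eq_split} and \eqref{eq_R}, the cost per customer is at most
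\[
\frac1n\sum_k(\tilde h_k+R_k)+o(\Lambda)=R_0/\lambda+o(\Lambda)\leq\Psi+5\varepsilon\Lambda+o(\Lambda).
\]
This completes the proof of Theorem \ref{thm_main}. \qed

\subsection{Linear costs}
For fixed linear costs $\Lambda/n$ tends to $\theta$, which need not be small. We show that calls still remove a fixed share of the loss.

\begin{theorem}\label{thm_linear}
Fix linear costs with $\theta>0$. Let $\underline\rho$ and $\overline\rho$ be the lower and upper limits of $\ccall/\bar h$ as $N\to\infty$. Then:
\begin{itemize}
\item[(1)] $2e-4\leq\underline\rho\leq\overline\rho<2$.
\item[(2)] $\overline\rho\to2e-4$ as $\theta\to0$.
\item[(3)] $\underline\rho\to2$ as $\theta\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Here $\bar h=\Lambda/2$ and $\Psi/\bar h\to2\int_0^1u^2e^u\,du=2e-4$. So Theorem \ref{thm_main} gives (2) and the first inequality in (1).

Next we show that $\overline\rho<2$. Take $\varepsilon>0$ small and $N\geq1/\varepsilon$. Constants in $O(\cdot)$ depend only on $\theta$. Put
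\[
r=\Bigl\lfloor\frac N{6(1+\theta)}\Bigr\rfloor,\qquad\kappa=\Lambda-2\varepsilon N,\qquad Z=\sum_k(h_k-\kappa)^+=O(\varepsilon^2N^2).
\]
The main schedule has weight $1$ and $J=0$. It calls the places $k<N-2r$ at target $\Lambda-\varepsilon N$, which exceeds $h_k$ when $\varepsilon$ is small. It calls the other places at target $\max\{h_k,\kappa\}$. These dates are nondecreasing. For each $k$ with $N-4r\leq k<N-2r$ add the decoy $\mathcal D(s_k,N-r)$. Give these decoys equal weights, with sum $6Z/(rN)=O(\varepsilon^2)$.

Since $k+h_k-\Lambda=N-(1+\theta)(N-k)$, each decoy fires at a date $J\geq N/3$, and its crowd size $m=N-r$ satisfies $m+h_m-\Lambda\geq5N/6$. By Lemma \ref{lem_decoy}(3) its gain is at most $-rN/6$ from date $J$ to date $N$.

For (R), decoy $k$ contributes $O(\varepsilon^2N)$ at date $s_k$, where place $k$ of the main schedule contributes at most $-\varepsilon N$. For (J), let $j$ be the first uncalled place of the main schedule.
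\begin{itemize}
\item If $j<N-2r$, the main gain is at most $Z-2r\varepsilon N$, and the decoys contribute $O(\varepsilon^2N^2)$. The sum is negative for small $\varepsilon$.
\item If $j\geq N-2r$, the main gain is at most $Z$. All decoys have fired and the date is below $N$, so they contribute at most $-Z$.
\item If the main schedule has called everybody, all gains are nonpositive.
\end{itemize}
The plan is thus an equilibrium. Its cost per customer is at most $\Lambda-\varepsilon N+O(\varepsilon^2N)$, which proves (1).

For (3), take any equilibrium with a punctual server, and let $\bar S(x)=\E S(x)$. In \eqref{eq_deter} we have $\Gamma(A)=\theta S(S-1)/2$, $SQ\leq n^2/4$ and $W_k\geq t_k^-$. Hence, for almost all $x<0$,
\[
\bar S(x)^2\leq V(x):=\frac{n^2}{2\theta}+n+\frac2\theta\int_x^0\bar S(t)\,dt .
\]
It follows that $|(\sqrt V)'|\leq1/\theta$, and so $\bar S(x)\leq\sqrt{V(0)}+|x|/\theta$. Therefore
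\[
W\geq\int_{-\infty}^0(n-\bar S(x))\,dx\geq\frac\theta2\Bigl[\bigl(n-\sqrt{V(0)}\bigr)^+\Bigr]^2 .
\]
For $\theta\geq1/2$ this gives $\underline\rho\geq1+(1-1/\sqrt{2\theta})^2$.
\end{proof}

\section{A secret opening time}\label{sec_secret}
Suppose now that the planner also draws the server's timetable. A jumper then risks waiting in front of a closed server. This deters her without making anybody wait in equilibrium, but it adds to tardiness. Let $\Theta$ be the mean of $H$ over the last fraction $1/(1+\beta)$ of the places:
\begin{equation}\label{eq_Theta}
\Theta=(1+\beta)\int_{\beta/(1+\beta)}^1H(u)\,du=\min_{\kappa\in\mathbb R}\Bigl\{\kappa+\frac{1+\beta}n\sum_k(h_k-\kappa)^+\Bigr\}.
\end{equation}
The second expression is the formula of Rockafellar and Uryasev \cite{RU2000}. It follows from $H\leq\kappa+(H-\kappa)^+$, and the minimum is attained at $\kappa=H(\beta/(1+\beta))$.

\begin{theorem}\label{thm_secret}
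\begin{itemize}
\item[(1)] For every $n$ and every nondecreasing $g$, some random opening time supports an equilibrium in which nobody waits. If $\beta=0$, this equilibrium is socially optimal.
\item[(2)] For every $n$ and every nondecreasing $g$, $\ \csec\leq\Theta$.
\item[(3)] If the costs are regular, then
\[
\csec\geq\Theta-\xi-\frac{1+\beta}2,\qquad\text{where}\quad\xi=\sum_{j=0}^{N-1}\frac{1+h_{j+1}-h_j}{n-j}.
\]
In the linear case $\xi\leq(1+\theta)\log n$.
\end{itemize}
\end{theorem}
\begin{proof}
(1) Let $d_l^*=\max_{j\geq l}d_j$, and let $M$ be a positive integer variable with $\P(M>l)=d_l^*/d_0^*$. Put $\varrho=d_0^*/(n+d_0^*)$. With probability $(1-\varrho)\varrho^i$, $i\geq0$, let $J$ be the sum of $i$ independent copies of $M$. Then
\[
\E z^J=\frac n{n+(1-z)\sum_ld_l^*z^l}.
\]
Comparing coefficients gives $\sum_ld_l^*\,\P(J+l=i)=n\P(J>i)$ for $i\geq0$. Summing over $i\geq k$,
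\begin{equation}\label{eq_renewal}
\sum_ld_l^*\,\P(J+l\geq k)=n\E(J-k)^+,\qquad k=0,1,\dots
\end{equation}
Use the delayed schedule $s_k=J+k$ with this random $J$. Nobody waits and $\ell_k=h_k$, so (R) holds. The gain satisfies
\[
G(x)\leq\sum_ld_l\mathbf 1_{\{J+l>x\}}-n(J-x)^+ .
\]
Apply \eqref{eq_renewal} with $k=x+1$ if $x\geq0$, and with $k=0$ if $x<0$. We get $\E G(x)\leq-nx^-$, so (J) holds. The cost per customer is $\bar h+\beta\E J$.

\medskip
(2) Let $\kappa=H(\beta/(1+\beta))$ and $Z=\sum_k(h_k-\kappa)^+$. Give weight $1$ to the punctual schedule with $J=0$ and targets $\max\{h_k,\kappa\}$. Its gain is at most $Z$, and vanishes from date $N$ on. Add the plan of part (1), postponed by an integer $L>N$, with total weight $Z/(n(L-N))$. The mean gain of the postponed plan is at most $-n(L-x)^+$, so (J) holds. All $\ell_k$ are at most $\Lambda$, so (R) holds. The cost per customer is at most
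\[
\kappa+\frac Zn+\frac Z{n(L-N)}\bigl(\bar h+\beta(L+\E J)\bigr),
\]
which tends to $\Theta$ as $L\to\infty$.

\medskip
(3) If $\beta=0$ then $\Theta=\bar h$, so assume $\beta>0$. Consider an equilibrium with cost $c$ per customer. Let $I_k=B_k-\Sigma_k\geq0$, with $\Sigma_0=0$, and let $D=\sum_k\E I_k$. Then $nc=n\bar h+W+\beta D$. Since $b(x)\leq B_{A(x)}$, for $k\geq A(x)$ we have
\[
C_k-c(x)\geq\sum_{l=A(x)}^{k-1}\bigl[(1+\beta)X_l+g_{l+1}-g_l\bigr]-(t_k-x).
\]
Put $\omega_l=N-l+d_l$ for $0\leq l\leq N$, a nonincreasing sequence. As $X_l$ is independent of $t_l$, Lemma \ref{lem_jump} gives
\begin{equation}\label{eq_omega}
\sum_l\omega_l\,\P(t_l>x)\leq\sum_k\E(t_k-x)^+ .
\end{equation}
Remove the idle time by setting $t_k'=t_k-I_k=\Sigma_k-W_k$. For almost all $x$,
\begin{equation}\label{eq_Y}
\sum_l\omega_l\,\P(t_l'>x)\leq Y(x):=D+\sum_k\E(t_k'-x)^+ .
\end{equation}

Let $y_k=k+h_k$ and $\Phi(y)=\sum_k(y_k-y)^+$. Note that $\Phi(y_j)=\sum_{l\geq j}\omega_l$ is the sum of the $n-j$ smallest $\omega_l$. Define $\zeta(x)\leq y_N$ by $\Phi(\zeta(x))=Y(x)$. This function is nondecreasing and Lipschitz, and $\zeta(x)-x\to\bar h+(W-D)/n$ as $x\to-\infty$.

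The following statements hold for almost all $x$. If $y_j<\zeta(x)<y_{j+1}$, then $Y(x)<\Phi(y_j)$, and \eqref{eq_Y} forces $-Y'(x)=\sum_l\P(t_l'>x)\leq n-j$. Since $-\Phi'=n-j-1$ on that interval, $\zeta'-1\leq\zeta'/(n-j)$. If $\zeta(x)<0$ then $\zeta'\leq1$, and if $\zeta(x)$ equals some $y_j$ then $\zeta'=0$. Integrating, we obtain for all $x$
\[
\zeta(x)\leq x+\kappa,\qquad\text{where now}\quad\kappa:=\bar h+\frac{W-D}n+\xi .
\]

Let $Z=\sum_k(h_k-\kappa)^+$. We claim that $D\geq Z-n/2$. This is clear if $Z=0$. Otherwise let $j$ be the least index with $h_j>\kappa$. Then $Y(j)\geq\Phi(j+\kappa)\geq\binom{n-j}2+Z$. On the other hand $t_k'\leq\Sigma_k$, and conditioning on $\Pi(j)$ gives
\[
Y(j)\leq D+\tfrac12\E\bigl[(N-\Pi(j))(n-\Pi(j))\bigr]=D+\binom{n-j}2+\frac j2 .
\]
The claim follows. Finally,
\[
c=\kappa-\xi+(1+\beta)\frac Dn\geq\kappa+(1+\beta)\frac Zn-\xi-\frac{1+\beta}2,
\]
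and \eqref{eq_Theta} completes the proof.
\end{proof}

\begin{remark}
For $\beta>0$ the plans in part (2) approach $\Theta$ through rare and very long delays. The plan in part (1) avoids them. For regular costs, \eqref{eq_renewal} gives $\E J=\bar h$, so that plan costs $(1+\beta)\bar h$. No equilibrium without waiting is cheaper, since $W=0$ and $x\uparrow0$ in \eqref{eq_omega} give $D\geq n\bar h$.
\end{remark}

\section{Social optimization and Price of Anarchy}\label{sec_social}
Table \ref{tbl} collects the results for linear costs, in the original units.

\begin{table}[h]
\centering
\caption{Equilibrium cost divided by the social optimum, for linear costs and $N\to\infty$. The last three rows refer to the best rule and equilibrium.}\label{tbl}
\medskip
\begin{tabular}{|l|l|l|}\hline
Instrument & Ratio & Reference\\ \hline
None & at least $2$ & \cite{JS2013,R2014}\\
Appointments & at least $2$ & Theorem \ref{thm_app}\\
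Calls & in $[2e-4,\,2)$, both ends sharp & Theorem \ref{thm_linear}\\
Secret timetable & $1+\beta/(\alpha+\beta)$ & Theorem \ref{thm_secret}\\ \hline
\end{tabular}
\end{table}

Tardiness is often used as a proxy for a concern about order \cite{R2014}. Our bounds for a punctual server support this, since they depend on $\beta$ and $\gamma$ only through $\beta+\gamma\mu$. The last row does not. With a secret opening time, the loss due to a pure order penalty disappears, while a fixed share of the loss due to tardiness survives every timetable.

For nonlinear penalties, calls can be worth much more than in the linear case.

\begin{corollary}\label{cor_e}
Let $h_k=\Lambda H_0(k/N)$, where $H_0$ is a fixed nondecreasing function with $H_0(0)=0$, $H_0(1)=1$ and $\int_0^1H_0>0$. If $\Lambda\to\infty$ and $\Lambda/n\to0$, then
\[
\frac{\ccall}{\bar h}\longrightarrow\frac{\int_0^1ue^uH_0(u)\,du}{\int_0^1H_0(u)\,du}<e .
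\]
No smaller constant than $e$ works for all $H_0$.
\end{corollary}
\begin{proof}
We have $H/\Lambda\to H_0$ almost everywhere, so the limit follows from Theorem \ref{thm_main}(1). It is below $e$ because $ue^u<e$ on $[0,1)$. For $H_0=\mathbf 1_{(1-s,1]}$ it equals $e^{1-s}$, which tends to $e$ as $s\to0$.
\end{proof}

Take $\beta=0$ in the last example, so that a fraction $s$ of the seats are bad and the others are equally good. A symmetric equilibrium without messages has no atoms, as in \cite{R2014}. A customer who arrives near the top of its support is then almost certain to be last, so everybody pays at least $\Lambda$. The ratio to the optimum is therefore at least about $1/s$. If one seat in ten is bad, calls reduce the ratio from at least $10$ to $e^{0.9}\approx2.46$ in the limit of Corollary \ref{cor_e}.

\section{Concluding Remarks}\label{sec_conclusion}
The factor $2$ in the queueing arrival game can be beaten without prices, priorities or any change in the way the server works. Two features of our calling plans make this possible. Queues are moved to days on which most customers are still outside, and an ignored call is answered by calling the others.

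Several questions remain. For linear costs with a fixed $\theta$ we have bounded the limiting ratio of the best calls, but have not determined it. The lower bound for secret timetables is proved only for regular costs. Our equilibria need not be unique, and they rely on commitment, on immediate responses and on customers who cannot inspect the line and leave. It would be useful to know how much of the gain survives travel times, and what the best calls are when customers value their place differently.

\end{document}
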